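# The optimal exponent of space annealing for neural network training with fixed-scale proposals

Claude

*Autonomous unpublished manuscript*

**Abstract** Annealing stochastic approximation Monte Carlo (ASAMC) confines its search to energies within a margin Δ of the best value found. Liang (2007) asked how fast the margin should decrease. We determine the optimal worst-case exponent for the fixed-scale coordinate and random-direction proposals of that paper, with an energy ceiling lowered in steps of at least the current margin. For every real-analytic energy whose global minimizers are interior to the weight box, the choice $\Delta_t\propto t^{-2/3}$ gives an energy error $O(t^{-2/3}\log t)$ almost surely. The exponent depends neither on the dimension nor on the degeneracy of the minimizers. We find the exact worst-case exponent of every schedule $\Delta_t\propto t^{-a}$, and $a=2/3$ is the unique optimum. With the same proposals, no threshold acceptance rule, including simulated annealing with adaptive cooling, guarantees a larger almost sure exponent for its iterates. The lower bounds hold for sigmoid networks with one hidden unit.

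**Keywords** Convergence rate · Lower bound · Multiple layer perceptron · Resolution of singularities · Simulated annealing · Space annealing

## 1 Introduction

A multiple layer perceptron (MLP) with weights $x\in\mathbb R^d$ and output $f(z|x)$ is trained by minimizing the energy

$$U(x)=\sum_i\big(f(z_i|x)-Y_i\big)^2+\lambda|x|^2 \tag{1}$$

over a box $\mathcal X=[-B,B]^d$. With sigmoid or hyperbolic tangent units, $U$ is real analytic. It may have many local minima, and its global minimizers may be degenerate or form a singular set (Watanabe 2009).

Simulated annealing (Kirkpatrick et al. 1983), threshold accepting (Dueck and Scheuer 1990) and record-to-record travel (Dueck 1993) deal with local minima by accepting some uphill moves. ASAMC (Liang 2007) runs the stochastic approximation Monte Carlo (SAMC) sampler of Liang et al. (2007) under an energy ceiling, placed a margin Δ above the best value found. For fixed Δ, Liang gave a rate $1/\sqrt t$ for the sampling probabilities of the energy subregions. Section 5 of that paper asks which decreasing sequence $\Delta_t$ gives the fastest convergence to the minimizers themselves.

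Related results do not answer this question. Liang et al. (2014) combine SAMC with a decreasing temperature rather than a decreasing margin. Rubenthaler et al. (2009) modify simulated annealing so that a *fixed* error level is exceeded with probability $O(t^{-1/3}\log t)$. Engquist et al. (2022) obtain an algebraically decreasing error, but they use gradients, need a strongly convex minimum, and have an exponent that deteriorates with $d$. Wang and Zhu (2026) treat singular minimizers under logarithmic cooling. Dimension-free exponents are known for random-direction methods with tuned steps on convex functions (Nesterov and Spokoiny 2017).

In this paper, we answer the question in the worst case over analytic energies with interior minimizers, for the proposals used in Liang's MLP experiments. The best exponent for the energy error is $2/3$. A margin that vanishes very quickly gives only $1/2$, so uphill moves remain useful after all non-global minima have been left behind. The lower bound extends to simulated annealing and threshold accepting with these proposals.

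Section 2 describes the algorithm and the results. Section 3 constructs the hard training problems. Section 4 discusses limitations, and Sect. 5 concludes. The theorems are stated formally and proved in the Appendix.

## 2 ASAMC with a decreasing margin

### 2.1 The algorithm

Write $F=U-\min_{\mathcal X}U$ and $F^{(t)}_{\min}=\min_{s\le t}F(x_s)$. We assume the following throughout.

- **(A₁)** $U$ is real analytic on $\mathbb R^d$, and all its minimizers over $\mathcal X$ are interior points.
- **(A₂)** The starting point $x_1$ has a density on $\mathcal X$. The proposal from $x$ is $x+\xi v$, where $\xi\sim|N(0,\sigma^2)|$ and $v$ are independent, and σ is fixed. With probability $1-\omega$, $v$ is a uniformly chosen signed coordinate vector (a type I move). With probability $\omega>0$, it is uniform on the unit sphere (a type II move). Proposals outside $\mathcal X$ are rejected.

Condition (A₁) holds for sigmoid or hyperbolic tangent networks of any depth when $\lambda B^2>U(0)$. Along a line, $F$ has finitely many zeros in $\mathcal X$, so almost surely no exact minimizer is ever proposed.

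Fix a finite partition $E_1,E_2,\dots$ of $\mathcal X$ into energy intervals, and let $J(x)$ be the index of the subregion containing $x$. Let $\psi=e^{-U/\tau}$, and let the gains $\gamma_t>0$ satisfy $\sum\gamma_t=\infty$. As in Liang's ASAMC runs, the desired sampling distribution is uniform. Start with $\theta=0$ and ceiling $L_1=F(x_1)+\Delta_1$.

*ASAMC algorithm:*

(i) Propose $x'$ from $x_t$. Reject it if $F(x')>L_t$. Otherwise accept it with probability $\min\{1,e^{\theta_{J(x_t)}-\theta_{J(x')}}\psi(x')/\psi(x_t)\}$. Call the resulting state $x_{t+1}$.

(ii) Add $\gamma_t$ to $\theta_{J(x_{t+1})}$.

(iii) If $F(x_{t+1})+2\Delta_{t+1}\le L_t$, set $L_{t+1}=F(x_{t+1})+\Delta_{t+1}$. Otherwise set $L_{t+1}=L_t$.

Only energy differences are used, so the minimum value need not be known. Liang's ceiling moves in steps of one subregion. Step (iii) lets the step size shrink with the margin, and it never excludes the current state. For non-increasing $\Delta_t$,

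$$\max\{F(x_t),\,F_{\min}^{(t)}+\Delta_t\}\le L_t<F(x_t)+2\Delta_t, \tag{2}$$

and an update at time $t$ lowers the ceiling by at least $\Delta_t$.

### 2.2 Convergence rates

Let $\Delta_t=\Delta_1t^{-a}$, and define

$$\rho(a)=\begin{cases}a,&0<a\le 2/3,\\ 1-a/2,&2/3\le a\le 1,\\ 1/2,&a\ge1.\end{cases} \tag{3}$$

Theorem A.1 shows that $F(x_t)=O(t^{-\rho(a)}\log t)$ almost surely. Theorem A.2(ii) shows that no larger exponent holds for all MLPs, even for the best value $F^{(t)}_{\min}$.

To cover other schedules, call a method satisfying (A₂) a *threshold algorithm* if the following holds for some $\varepsilon_0>0$. Whenever the current and proposed values of $F$ both lie in $(0,\varepsilon_0]$, the proposal $x'$ is accepted exactly when $F(x')\le\Lambda_t$. Here $\Lambda_t\ge F(x_t)$ is chosen before the proposal is drawn. It may depend on the whole past, on auxiliary randomness, and on complete knowledge of $U$.

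Simulated annealing has $\Lambda_t=F(x_t)+T_te_t$, where $T_t$ is the temperature and $e_t$ is standard exponential. In ASAMC the weights θ cancel near the minimum, so

$$\Lambda_t=\min\{L_t,\,F(x_t)+\tau e_t\}. \tag{4}$$

Any other shrinkage rule that retains the current state is also covered. Theorem A.2(i) shows that no threshold algorithm achieves an exponent above $2/3$ for $F(x_t)$ on all MLPs.

## 3 An illustrative example

From now on, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the problem and the algorithm's parameters, but not on time or the current state.

### 3.1 A flat valley

Divide $d=nk+4$ coordinates into $n$ blocks of size $k$ and four single coordinates. Given an interior point $x^*$, write $x-x^*=y+b$. Here $b$ is the orthogonal projection onto the vectors that are supported on the blocks and sum to zero on each block. We call $F$ a *valley of order* $K\ge2$ if

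$$F=G(y)+R(y,b),\qquad F\ge c\big(|y|^2+|b|^{2K}\big)\ \text{ on }\mathcal X, \tag{5}$$

where $G$ and $R$ are analytic, $G$ has a nondegenerate minimum $G(0)=0$, and the Taylor series of $R$ at $0$ starts at degree $2K$.

A heuristic, not used in the proofs, explains the exponent. At energy ε the valley has width $\sqrt\varepsilon$ and, for large $K$, length nearly of order one. A move is accepted with probability about $\sqrt\varepsilon$ and has length about $\sqrt\varepsilon$. Diffusing along the valley therefore takes about $\varepsilon^{-3/2}$ iterations.

### 3.2 Realization by an MLP

Let φ be the sigmoid function. For inputs $z=(z_0,\zeta)\in\mathbb R\times\mathbb R^{nk}$, consider

$$f(z|x)=\alpha_0+\alpha_1\varphi(\beta_0+\beta_1z_0+w\cdot\zeta),\qquad x=(\alpha_0,\alpha_1,\beta_0,\beta_1,w). \tag{6}$$

The coordinates of $w$ form the blocks.

**Proposition 3.1** *For all $B>0$ and integers $n,k,K\ge2$, there is a finite training set with real targets for which the energy of* (6), *with $\lambda=0$, is a valley of order $K$.*

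*Proof* Put $x^*=(2B/3,2B/3,0,B/2,0)$, and work on a closed ball about $x^*$ containing $\mathcal X$. Let $\Pi h$ be the Taylor polynomial of degree $2K$ of $h(y,b)-h(y,0)$ at the origin. Let $\mathcal V$ be the span of the functions $f(z|\cdot)$. By changing the targets we can add to $U$, up to a constant, any linear combination of the $f(z_i|\cdot)$ in the training set.

*Step 1. There is $h\in\mathcal V$ with $\Pi h=|b|^{2K}$ and $h(0,b)-h(0,0)\ge|b|^{2K}/2$.*

Derivatives of $f$ with respect to ζ are limits of finite differences, so they lie in the $C^{2K+1}$ closure of $\mathcal V$ (a device of Leshno et al. 1993). Since $|b|^{2K}$ is a homogeneous polynomial in $w$, differentiation at $\zeta=0$ shows that the closure contains

$$\text{const}\cdot\alpha_1\varphi^{(2K)}(\beta_0+\beta_1z_0)\,|b|^{2K}.$$

Choose $z_0$ and the constant so that the factor multiplying $|b|^{2K}$ equals one at $x^*$. The space $\Pi\mathcal V$ is finite-dimensional. Hence approximants $h\in\mathcal V$ can be corrected, by terms tending to zero, so that $\Pi h=|b|^{2K}$ exactly. Then $h(0,b)-h(0,0)-|b|^{2K}$ has zero Taylor polynomial of degree $2K$ and arbitrarily small derivatives of order $2K+1$. The inequality follows.

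*Step 2. Put $T(z)=\Pi(f(z|\cdot)^2)$. Any finite list of inputs can be extended so that $\sum_iT(z_i)=0$.*

The argument is in the spirit of Seymour and Zaslavsky (1984). Each coefficient of $T$ is a linear combination of terms

$$z_0^{\,j}\,\zeta^I\,P^{(i+j+|I|)}(Bz_0/2),\qquad i,j\ge0,\quad |I|\ge1,$$

where $P$ is a polynomial in φ. These terms decay exponentially in $z_0$. If $i+|I|\ge2$, integration by parts shows that the integral over $z_0$ vanishes. Otherwise the term is odd in ζ. Thus

$$\int_{\mathbb R}[T(z_0,\zeta)+T(z_0,-\zeta)]\,dz_0=0.$$

A linear functional that is nonnegative on the range of $T$ must therefore vanish on it. Consequently, finitely many values $T(z^i)$ positively span the linear span $\mathcal T$ of the range.

Since $T\to0$ as $z_0\to\infty$, the partial derivatives of $T$ also span $\mathcal T$. By the submersion theorem, the set of finite sums of values of $T$ contains a ball in $\mathcal T$, say with center $o$ and radius $r$. For every positive integer $m$ it then contains the ball with center $mo$ and radius $mr$.

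Given $u\in\mathcal T$, write $u-mo$ as a nonnegative combination of the $T(z^i)$ and round the coefficients down. The rounding error is bounded independently of $m$, so for large $m$ the ball absorbs it. Thus every $u\in\mathcal T$ is a finite sum of values of $T$, which proves the claim.

*Step 3. The floor of the valley.*

Extend the inputs used by $h$ as in Step 2. Choose their targets so that the energy is

$$U_1=\sum_if(z_i|\cdot)^2+Ah+\text{const}.$$

Then $\Pi U_1=A|b|^{2K}$. For large $A$ we also have $U_1(0,b)-U_1(0,0)\ge|b|^{2K}$.

*Step 4. The walls.*

Call an input *basic* if ζ is constant on each block. Its output depends only on $y$. The gradients of these outputs at $x^*$ span the $y$-space, because $1,\varphi,\varphi',z_0\varphi'$ and the $n$ block values of ζ times $\varphi'$ are linearly independent.

Suppose that $x^*+y$ gives the same outputs as $x^*$ on all basic inputs. These outputs vary with $z_0$ but not with ζ, so the block sums of $w$ vanish. Letting $z_0\to\pm\infty$ and using the injectivity of φ shows that $x^*+y$ is either $x^*$ or $(4B/3,-2B/3,0,-B/2,0)$. The latter lies outside $\mathcal X$, whereas $x\in\mathcal X$ implies $x^*+y\in\mathcal X$. By compactness, finitely many basic inputs with targets $f(z|x^*)$ have an energy $G_0(y)\ge c|y|^2$ on $\mathcal X$.

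Add to the data of Step 3 one copy of these inputs, with targets altered so that the total gradient vanishes at $x^*$. Then add $m$ unaltered copies. For the resulting energy set

$$G=U(y,0)-U(0,0),\qquad R=U(y,b)-U(y,0).$$

We have $G\ge(cm-C)|y|^2$. The function $R$ does not depend on $m$, and its Taylor series starts with $A|b|^{2K}$. Therefore

$$R\ge|b|^{2K}-C|y|(|y|+|b|)^{2K-1}\ge\tfrac12|b|^{2K}-C|y|^2.$$

A large $m$ gives (5). □

## 4 Discussion and future work

The rates are asymptotic. The random constant in Theorem A.1 includes the time needed to find a global basin, which may be exponential in $d$. The hard networks need more inputs as the exponent approaches its limit, and we do not bound the size of their training sets or targets. Minimizers on the boundary of the box, which occur in unregularized classification, are not covered.

The proposal matters. If it has a bounded density, a union bound gives $P(F^{(t)}_{\min}\le\varepsilon)\le Ct\,\mathrm{vol}\{F\le\varepsilon\}$, which limits the exponent to $2/d$ when the minima are nondegenerate. Type II moves avoid this limit because they have length below $r$ with probability of order $r$. Methods that keep adapting σ, or return to stored points, fall outside our lower bound.

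We do not know whether the logarithm in Theorem A.1 is necessary, or whether simulated annealing attains the exponent $2/3$.

## 5 Conclusion

For ASAMC as specified in Sect. 2, on analytic energies with interior minimizers, the schedule $\Delta_t\propto t^{-a}$ has worst-case exponent exactly $\rho(a)$. The unique best power is $a=2/3$. No threshold algorithm with the same proposals guarantees a larger almost sure exponent for its iterates.

## Appendix

### A.1 Published results

*Resolution of singularities* (Hironaka 1964; Watanabe 2009, Theorem 2.3). Every zero of a nonconstant real-analytic $F$ has a neighborhood $O$, an analytic manifold $M$, and a proper analytic map $g:M\to O$ that is an isomorphism over $\{F\ne0\}$. Around each zero of $F\circ g$ there are coordinates in which

$$F\circ g=\pm\prod_iu_i^{k_i},\qquad \det Dg=j(u)\prod_iu_i^{h_i},$$

with nonnegative integers $k_i,h_i$ and a nonvanishing analytic function $j$.

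*Conditional Borel–Cantelli lemma* (see Freedman 1973). For adapted variables $X_t\in[0,1]$, the series $\sum X_t$ and $\sum E[X_t|\mathcal F_{t-1}]$ almost surely converge or diverge together.

### A.2 The upper bound

Choose $\varepsilon_0\le1$ small enough that $\{F\le2\varepsilon_0\}$ avoids the boundary of $\mathcal X$ and $\{0<F\le\varepsilon_0\}$ lies in one subregion. All level sets are taken within $\mathcal X$.

Resolution of singularities is a standard tool in singular learning theory, and Larsson (2026) applies it to Langevin dynamics. We use it to transport sublevel sets with bounded distortion of volume.

**Lemma A.1** *For small enough $\varepsilon_0$, there is a smooth vector field $V$ on $\{0<F<2\varepsilon_0\}$ with*

$$V\cdot\nabla F=-F,\qquad|V|\le C,\qquad|\operatorname{div}V|\le C.$$

*In particular, $|\nabla F|\ge cF$ on this set.*

*Proof* In a resolution chart choose $i$ with $k_i\ge1$. The field $-(u_i/k_i)\partial_i$ sends $F\circ g$ to $-F\circ g$. Its divergence with respect to $|\det Dg|\,du$ is

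$$-(1+h_i+u_i\partial_ij/j)/k_i,$$

which is smooth.

The zeros of $F\circ g$ over a closed ball in $O$ form a compact set. Glue the chart fields near this set with a finite smooth partition of unity, and push forward by $g$. The result has bounded length and bounded Euclidean divergence. By properness, it satisfies $V\cdot\nabla F=-F$ wherever $F$ is positive and small enough in the ball. A second finite partition of unity, near the zeros of $F$ in $\mathcal X$, preserves all three properties. □

We also need an elementary descent estimate. If $F(x)\le\varepsilon_0$ and $0<r\le c|\nabla F(x)|$, Taylor's theorem gives

$$F(x+h)\le F(x)-\tfrac18r|\nabla F(x)|\quad\text{when}\quad\tfrac r2\le|h|\le r,\ \ h\cdot\nabla F(x)\le-\tfrac12|h||\nabla F(x)|. \tag{7}$$

These points lie in $\mathcal X$ and have volume at least $cr^d$. One of them is proposed by a type II move with probability at least $cr$. Combining this with (2), there is $C_1$ such that, whenever $L_t\le\varepsilon_0$ and $g_t:=|\nabla F(x_t)|\ge C_1\sqrt{\Delta_t}$,

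$$P(L_{t+1}\le L_t-cg_t^2\mid\mathcal F_t)\ge cg_t. \tag{8}$$

**Lemma A.2** *Let $0<D\le L/2$ and $L\le\varepsilon_0$. Run the Metropolis chain with target proportional to ψ on $S=\{F\le L\}$. From any starting point, its hitting time $T$ of $\{F\le L-D\}$ satisfies, for $j\ge1$,*

$$P(T>2j)\le CjL^{-d}e^{-cj\mu},\qquad \mu=\frac{L^2}{L+\sqrt D}.$$

*Proof* We use a path argument of the kind in Diaconis and Stroock (1991). Put $\Omega=\{L-D<F\le L\}$. For $u\in L^2(S)$ vanishing outside Ω, define

$$e(x)=\int_S(u(x)-u(x'))^2|x-x'|^{1-d}\,dx'.$$

Let $m=\lceil\sqrt{2D}/L\rceil$. For $x\in\Omega$ and $0\le i\le m$, let $x^i$ be the image of $x$ under the flow of $V$ at time $i^2L$. Then $F(x^i)=e^{-i^2L}F(x)$. Since $2D/L\le m^2L\le4$, we have $u(x^m)=0$. Each map $x\mapsto x^i$ is injective and has Jacobian at least $c$.

Set $r_i=(i+1)L$, so that $|x^{i+1}-x^i|\le Cr_i$. The part of $S$ within distance $r_i$ of $x^i$ has volume at least $cr_i^d$. For $i=0$ this follows from (7) and $|\nabla F(x)|\ge cL$. For $i\ge1$ we have $L-F(x^i)\ge cr_i^2$, so $S$ contains the half-ball of radius $cr_i$ facing away from $\nabla F(x^i)$.

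Averaging over an intermediate point in this part of $S$ gives

$$(u(x^i)-u(x^{i+1}))^2\le Cr_i^{-1}\big(e(x^i)+e(x^{i+1})\big).$$

Integrate over $x\in\Omega$, change variables, and apply the triangle inequality in $L^2$:

$$\int_\Omega u^2\le C\Big(\sum_{i<m}r_i^{-1/2}\Big)^2\int_Se\le\frac{Cm}L\int_Se\le\frac C\mu\int_Se. \tag{9}$$

Accepted type II moves have density at least $c|x-x'|^{1-d}$ on $S\times S$, and ψ is bounded above and below. The Dirichlet form of the chain is therefore at least $c\int_Se$. The holding probability is at least $c$, because proposals can leave $\mathcal X$. Hence the kernel killed outside Ω, which is self-adjoint on $L^2(\Omega,\psi)$, has norm at most $1-c\mu$.

It remains to handle an arbitrary starting point. By (7), each step from Ω is an accepted type II move of length at least $cL$ with probability at least $cL$. The probability of surviving $j$ steps without such a move is at most $(1-cL)^j$.

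On the event that the first such move occurs at step $i\le j$, the new position has a subprobability density at most $CL^{1-d}$. By the norm bound, this event contributes at most $CL^{1-d}(1-c\mu)^j$ to $P(T>2j)$. Sum over $i$ and use $\mu\le L$. □

**Theorem A.1** *Assume* (A₁) *and* (A₂). *For the algorithm of Sect.* 2.1 *with $\Delta_t=\Delta_1t^{-a}$ and $a>0$, almost surely*

$$F(x_t)\le L_t=O(t^{-\rho(a)}\log t).$$

*Proof* We first show that $L_t\to0$. Let $E_j$ contain $\{0<F\le\varepsilon_0\}$. There are infinitely many times at which $\theta_{J(x_t)}\ge\theta_j$. This is clear if $E_j$ is visited infinitely often. Otherwise $\theta_j$ stays bounded while another subregion collects infinite gain.

Fix $0<\varepsilon\le\varepsilon_0$. At each such time with $L_t>3\varepsilon$, the next state lies in $\{F<\varepsilon\}$ with probability at least $c(\varepsilon)$. If $L_t>3\varepsilon$ forever, this happens infinitely often, contradicting (2).

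Now let $N$ run through the powers of two. By monotonicity, it suffices to bound $L_{2N}$ when $L_N\le\varepsilon_0$.

*Case $a<1$.* Between updates, the algorithm is the chain of Lemma A.2. Suppose that $t\in[N,2N]$ and $4\Delta_N\le L_t\le\varepsilon_0$. Apply the lemma with $D=2\Delta_N$. Except with conditional probability at most $N^{-2}$, the next update occurs within

$$C\big(L_t^{-1}+\sqrt{\Delta_N}\,L_t^{-2}\big)\log N$$

steps. By a union bound and Borel–Cantelli, almost surely this holds for all such $t$ once $N$ is large.

Put $\varepsilon=4\Delta_N+A\log N/(N\sqrt{\Delta_N})$, and suppose that $L_{2N}\ge\varepsilon$. The ceilings used during $[N,2N]$ lie in $[\varepsilon,\varepsilon_0]$ and are at least $\Delta_{2N}$ apart. Summing their durations gives

$$N\le C\log N\Big(\frac{\log N}{\Delta_N}+\frac1{\varepsilon\sqrt{\Delta_N}}\Big)\le CN^a\log^2N+\frac{CN}A,$$

with $C$ independent of $A$. This is impossible for large $A$ and $N$. Thus $L_{2N}=O(N^{-a}+N^{-1+a/2}\log N)$.

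*Case $a\ge1$.* Put $\varepsilon=N^{-1/2}\log N$. While $L_t\ge\varepsilon$ in $[N,2N]$, (2) and Lemma A.1 give $g_t\ge cL_t\ge C_1\sqrt{\Delta_t}$. By (8), each step raises $1/L_t$ by at least $c$ with conditional probability at least $c\varepsilon$. Since $N\varepsilon^2\to\infty$, a binomial tail bound gives

$$P(L_N\le\varepsilon_0,\ L_{2N}\ge\varepsilon)\le e^{-cN\varepsilon}$$

for large $N$. This is summable. □

### A.3 The lower bound

Let $F$ be a valley of order $K$. We show that a negative power of $|b|$ is almost a supermartingale. This approach to transience goes back to Lamperti (1960); Peres et al. (2013) use it for adaptively chosen step laws.

Split the proposal direction as $v=v_y+v_b$, and put $\kappa=|v_y|$. For type I moves, $\kappa\ge k^{-1/2}$. For type II moves, $P(\kappa\le s)\le Cs^{n+4}$. In particular, $E\kappa^{-4}<\infty$.

Given $v_y$ and the type of move, a nonzero $v_b$ is uniform either on the vertices of a centered regular simplex of dimension $k-1$, or on a sphere in dimension $n(k-1)$. Its cosine χ with a fixed $b\ne0$ therefore satisfies

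$$E[\chi|v_y]=0,\qquad E[\chi^2|v_y]\le1/(k-1). \tag{10}$$

**Lemma A.3** *Fix $p\ge1$, and let $k$ be sufficiently large in terms of $p$. There is $C_0$ such that the following holds for small $\ell>0$. Suppose that $b\neq0$ and $F(x)\le\Lambda\le\ell^4$, and put*

$$W=\big(|y|^2+\Lambda-F(x)\big)^{1/2}.$$

*Let $b'=b+\xi v_b$ if $\xi\le\ell$ and $F(x+\xi v)\le\Lambda$, and let $b'=b$ otherwise.*

(a) *If $|b|\ge C_0\ell$ and $q\in\{1/2,p\}$, then*

$$E\big[(|b|/|b'|)^q\big]-1\le C|b|^{2K-2}W+C|b|^{4K-3}-cW^3|b|^{-2}. \tag{11}$$

(b) *If $|b|<C_0\ell$, then $E\big[(|b|/|b'|)^{1/2}\big]-1\le C\ell^{K-1}$.*

*Proof* By (5), $|y|\le W\le C\ell^2$. For $0<\xi\le\ell$, define

$$Q(\xi)=\frac{G(y+\xi v_y)-G(y)-(\Lambda-F(x))}{\xi}.$$

Strong convexity of $G$ near zero gives $Q'\ge c\kappa^2$. Hence $\{Q\le0\}$ is an interval $(0,\xi_0]$, where $\xi_0=0$ if it is empty. Call it the *ideal interval*. It depends on $v$ only through $v_y$.

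The actual acceptance condition is

$$Q(\xi)\le-[R(y+\xi v_y,b+\xi v_b)-R(y,b)]/\xi.$$

The right side has absolute value at most $C(|b|+\ell)^{2K-1}$. The accepted set thus differs from the ideal interval only within distance

$$\eta=C(|b|+\ell)^{2K-1}\kappa^{-2}$$

of $\xi_0$.

Since $G(y+\xi_0v_y)\le CW^2$, we have $\xi_0\le CW/\kappa$. Conversely, suppose that $v_y\cdot\nabla G(y)\le-\kappa|\nabla G(y)|/2$. Then the numerator of $Q$ is at most

$$-c\kappa\xi|y|+C\kappa^2\xi^2-(\Lambda-F(x)),$$

so $\xi_0\ge cW$. Type II moves give probability at least $c$ to such directions with $|v_b|\ge1/2$.

Directions with $v_b=0$ contribute nothing. For the others, put $s=\xi|v_b|/|b|$, so that $|b+\xi v_b|^2=|b|^2(1+2\chi s+s^2)$.

(a) Here $s\le1/C_0$, and

$$(1+2\chi s+s^2)^{-q/2}-1=-q\chi s-\tfrac q2\big(1-(q+2)\chi^2\big)s^2+O(s^3).$$

If $k-1\ge2(p+2)$ and $C_0$ is large, (10) bounds its conditional mean by $-cs^2$. The density of ξ is bounded above and below on $[0,\ell]$. The ideal interval therefore contributes at most

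$$-cE[|v_b|^2\xi_0^3]/|b|^2\le-cW^3/|b|^2.$$

Passing to the actual accepted set adds at most $CE[\eta(\xi_0+\eta)]/|b|$. As $E\kappa^{-4}<\infty$, this gives (11).

(b) Define

$$H(\chi,z)=\frac1z\int_0^z(1+2\chi s+s^2)^{-1/4}ds.$$

There are absolute constants $c_2,C_2$ such that

$$H(\chi,z)\le1+\chi\,\partial_\chi H(0,z)+\min(z^2,1)(C_2\chi^2-c_2). \tag{12}$$

Indeed, $H(0,z)\le1-c_2\min(z^2,1)$. If $|\chi|\le1/2$ or $z\le1/2$, then $|\partial_\chi^2H|\le C\min(z^2,1)$, and Taylor's theorem applies. In the remaining case, $H$ is bounded because $1+2\chi s+s^2\ge(1-s)^2$. The derivative $\partial_\chi H(0,z)$ is also bounded, so a large $C_2$ suffices.

For $k-1\ge C_2/c_2$, (10) and (12) give $E[H(\chi,z)|v_y]\le1$ for all $z$. The density of ξ decreases, so its restriction to the ideal interval is a nonnegative mixture of uniform densities on intervals starting at zero. The ideal contribution is therefore nonpositive.

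The correction is an integral over a set of length at most $2\eta$. If $\ell|v_b|\le|b|/2$, the integrand is bounded. Otherwise $\xi_1=|b|/|v_b|$ is less than $2\ell\le1$, and the integrand is at most $C(1+|\xi-\xi_1|^{-1/2})$. In either case the correction is at most $C(\eta+\sqrt\eta)$, whose expectation is at most $C\ell^{K-1}$. □

By Young's inequality, the right side of (11) is also at most

$$C|b|^{3K-2}-cW^3|b|^{-2}. \tag{13}$$

**Theorem A.2** *For every $\delta\in(0,1/2)$ and $B>0$, there are a network* (6) *and a finite training set satisfying* (A₁) *for which the following hold under* (A₂).

(i) *For every threshold algorithm, almost surely on the event $\{F(x_t)=O(t^{-\delta})\}$,*

$$t^{2/3+\delta}F^{(t)}_{\min}\to\infty.$$

*In particular, the event $\{F(x_t)=O(t^{-2/3-\delta})\}$ has probability zero.*

(ii) *For the algorithm of Sect.* 2.1 *with $\Delta_t=\Delta_1t^{-a}$ and any $a>\delta$, almost surely*

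$$t^{\rho(a)+\delta}F^{(t)}_{\min}\to\infty.$$

*Proof* Take $n=K=\lceil10/\delta\rceil$ and $p=8K/\delta$. Choose $k$ by Lemma A.3, and apply Proposition 3.1. Let $\rho=2/3$ in part (i), and $\rho=\rho(a)$ in part (ii). Set

$$\nu=\rho+\delta/2<1,\qquad r_t=t^{-\nu/(2K)},\qquad\ell_t=t^{-\delta/5}.$$

Then $\ell_t=o(r_t)$ and $\sum\ell_t^{K-1}<\infty$. Almost surely $b_t\ne0$ for all $t$. Let $\mathcal A=\{F(x_t)=O(t^{-\delta})\}$. In part (ii), Theorem A.1 gives $P(\mathcal A)=1$.

Call step $t$ *regular* if $F(x_t)\le\ell_t^4$, $F(x_{t+1})\le\ell_t^4$ and $|x_{t+1}-x_t|\le\ell_t$. If only the last condition fails, then (5) forces $\kappa\le C\ell_t$. That event has summable probability. Thus, almost surely on $\mathcal A$, all late steps are regular. A late regular step agrees with the step in Lemma A.3 for $\ell=\ell_t$ and $\Lambda=\min(\Lambda_t,\ell_t^4)$.

Define

$$\Phi_t(b)=\min\{(r_t/|b|)^{1/2},\,(r_t/|b|)^p\}.$$

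Fix a large $t_1$. For $t\ge t_1$, let $Z_t=\Phi_t(b_t)$ if $F(x_t)\le\ell_t^4$ and steps $t_1,\dots,t-1$ are regular. Otherwise let $Z_t=0$. We will find adapted $\epsilon_t\ge0$, almost surely summable, such that

$$E[Z_{t+1}|\mathcal F_t]\le Z_t+\epsilon_t(1+Z_t). \tag{14}$$

This suffices. As in Robbins and Siegmund (1971), the process $(1+Z_t)/\prod_{s=t_1}^{t-1}(1+\epsilon_s)$ is a nonnegative supermartingale given $\mathcal F_{t_1}$. Hence $Z_t$ is almost surely bounded. Taking the union over $t_1$, we get $\inf_t|b_t|/r_t>0$ on $\mathcal A$. By (5), $\inf_tt^\nu F(x_t)>0$. Therefore $\inf_t t^\nu F^{(t)}_{\min}>0$, which implies both conclusions.

To prove (14), note that $\Phi_{t+1}\le\Phi_t$, and apply Lemma A.3 to the branch of $\Phi_t$ that attains the minimum at $b_t$. If $|b_t|<C_0\ell_t$, that branch has $q=1/2$, and part (b) contributes the summable term $C\ell_t^{K-1}$ to $\epsilon_t$. Assume from now on that $|b_t|\ge C_0\ell_t$. We will use

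$$\Phi_t(b)|b|^j\le r_t^j(1+\Phi_t(b)),\qquad0\le j\le p. \tag{15}$$

*Part* (i). By (13) and (15), it suffices to add $Cr_t^{3K-2}$ to $\epsilon_t$. This is summable, because

$$\frac{\nu(3K-2)}{2K}\ge1+\frac{3\delta}4-\frac\delta{10}>1.$$

*Part* (ii), *$a<2/3$.* By (2) and (4), for large $t$ we have $\Lambda\ge\Delta_t$ with conditional probability at least $1/2$. On that event,

$$\Delta_t\le CW^2+C|b_t|^{2K}.$$

Suppose that $|b_t|^{2K}\le c_3\Delta_t$, with $c_3$ small. Then $E[W^3|\mathcal F_t]\ge c\Delta_t^{3/2}$, and the conditional mean of (13) is nonpositive.

If instead $|b_t|^{2K}>c_3\Delta_t$, then $\Phi_t(b_t)\le Ct^{-\delta p/(4K)}=Ct^{-2}$, while (13) is bounded above. Adding $Ct^{-2}$ to $\epsilon_t$ proves (14).

*Part* (ii), *$a\ge2/3$.* Here $\rho\ge1/2$ and $\rho+a/2\ge1$. Near the origin, nondegeneracy of $G$ and the bound on $\nabla R$ give $|y_t|\le Cg_t+C|b_t|^{2K-1}$. Also $\Lambda-F(x_t)\le2\Delta_t$. By (11) and (15), it suffices to add

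$$Cr_t^{2K-2}\big(g_t+\sqrt{\Delta_t}\big)+Cr_t^{4K-3}$$

to $\epsilon_t$. The last term is summable, since $\nu(4K-3)/(2K)>1$. Put $\delta'=2\delta/5$, so that $r_t^{2K-2}\le t^{-\rho-\delta'}$. The term with $\sqrt{\Delta_t}$ is then summable, as is the term with $g_t$ over the times when $g_t<C_1\sqrt{\Delta_t}$.

Let $\sum'$ denote summation over the remaining times. Theorem A.1 gives $L_t=O(t^{-1/2}\log t)$. Summing over dyadic intervals yields

$$\sum_tt^{1/2-\delta'}(L_t-L_{t+1})<\infty.$$

Restrict this series to times with $L_t\le\min(\varepsilon_0,t^{-1/2+\delta'})$. This omits finitely many terms and leaves terms in $[0,1]$. The conditional Borel–Cantelli lemma and (8) now give $\sum' t^{1/2-\delta'}g_t^3<\infty$. Finally, $g_t\le t^{-1/2}+tg_t^3$, so

$${\sum}'t^{-\rho-\delta'}g_t\le\sum t^{-1-\delta'}+{\sum}'t^{1/2-\delta'}g_t^3<\infty.$$

This proves (14) in every case. □

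## References

Diaconis, P., & Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, *1*, 36–61.

Dueck, G. (1993). New optimization heuristics: the great deluge algorithm and the record-to-record travel. *Journal of Computational Physics*, *104*, 86–92.

Dueck, G., & Scheuer, T. (1990). Threshold accepting. *Journal of Computational Physics*, *90*, 161–175.

Engquist, B., Ren, K., & Yang, Y. (2022). An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law. *Annals of Probability*, *1*, 910–925.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, *79*, 109–326.

Kirkpatrick, S., Gelatt, C. D., & Vecchi, M. P. (1983). Optimization by simulated annealing. *Science*, *220*, 671–680.

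Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, *1*, 314–330.

Larsson, M. (2026). Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, *6*, 861–867.

Liang, F. (2007). Annealing stochastic approximation Monte Carlo algorithm for neural network training. *Machine Learning*, *68*, 201–233.

Liang, F., Cheng, Y., & Lin, G. (2014). Simulated stochastic approximation annealing for global optimization with a square-root cooling schedule. *Journal of the American Statistical Association*, *109*, 847–863.

Liang, F., Liu, C., & Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *Journal of the American Statistical Association*, *102*, 305–320.

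Nesterov, Y., & Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, *17*, 527–566.

Peres, Y., Popov, S., & Sousi, P. (2013). On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, *44*, 841–867.

Robbins, H., & Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing methods in statistics* (pp. 233–257). Academic Press.

Rubenthaler, S., Rydén, T., & Wiktorsson, M. (2009). Fast simulated annealing in $\mathbb R^d$ with an application to maximum likelihood estimation in state-space models. *Stochastic Processes and their Applications*, *119*, 1912–1931.

Seymour, P. D., & Zaslavsky, T. (1984). Averaging sets. *Advances in Mathematics*, *52*, 213–240.

Wang, Y., & Zhu, L. (2026). Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.

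Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.
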